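# How Much Extra Energy Makes Distributed Formation Control Feasible under Individual Batteries and a Deadline?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies double-integrator agents with individual, arbitrarily unequal batteries that must reach a formation by a deadline. The agents have no communication channel, and they measure their formation errors relative to their neighbors with relative error at most $\eta\le1/10$. A distributed law, designed for the given graph and batteries, must reach a prescribed positive tolerance from every initial state from which a central planner could reach exact formation. The question is by what factor every battery must be enlarged for such a law to exist.

Let $D$ be the diameter of the graph and $\Lambda=\ln\big(3+\ln D/\ln(1/\eta)\big)$. It is shown that a factor $C\Lambda^3$ suffices on every connected undirected graph. On every tree, there are batteries and a tolerance for which each well-posed deterministic law needs a factor $c\Lambda^3$, even if it is nonlinear, time-varying and has unlimited memory. For a fixed sensor precision, the worst-case factor is thus of exact order $(\ln\ln D)^3$. If only input energy is counted, the constants depend only on the space dimension. If resistance to velocity mismatch is also counted, they further depend on its normalized coefficient and on the maximum degree.

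## 1 Introduction

The subject of this paper is the feasibility of distributed formation control when each agent carries its own battery and the mission has a deadline. A central planner who knows all states can decide feasibility by convex optimization, and can send the agents with large batteries towards those with small ones. An agent that sees only its neighbors does not know where to go, and it cannot borrow energy to correct a wrong guess. The basic problem is to quantify how much of the planner's feasible region survives this lack of information. Formation control in general is surveyed in [1].

Jia, Chen, Xiang, Lan and Feng [2] posed the feasibility question for double integrators whose batteries are drained by the control input and by velocity mismatch. Building on [3], they derived an LQR-based law and stated sufficient conditions for that law to succeed. Their energy condition asks every battery to exceed one network-wide quantity, which grows with the total initial error and depends on the Laplacian eigenvalues. Other energy-aware designs appear in [4]. These works do not determine what the best distributed law can do.

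Known limitations of distributed control usually concern restricted classes of laws, such as spatially invariant linear feedback [5], linear time-invariant strings [6], or homogeneous chains [7]. The time complexity of communicating robots is studied in [8]. Competitive ratios against a central solution have been used for control design with limited model information [9], and for mobile agents with equal batteries that exchange data when they meet [10].

A result on arbitrary laws must take into account that motion can carry messages [11–14]. With exact sensing, such messages are almost free. The present paper therefore allows each measurement an error of at most a fraction $\eta$ of the measured quantity. This is the sector model of logarithmic quantization [15], and a deterministic counterpart of the noise model in [16].

The contributions are as follows. Firstly, a distributed law is constructed which succeeds whenever the planner does, provided that every battery is multiplied by $C\Lambda^3$. This factor is independent of the ratios between the batteries, of the tolerance, and of the Laplacian eigenvalues. Secondly, a matching lower bound is proved on every tree, for worst-case batteries and all well-posed deterministic laws. Even equal batteries require a factor $c\Lambda$. Thirdly, the role of sensor precision is identified. With exact sensing every factor above one suffices, while on trees of bounded degree the factor stays bounded iff $\eta$ is polynomially small in $D$.

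Three earlier ideas are used. Messages are encoded in small control actions, as in [12,13]. The design uses the Lipschitz envelope of [17]. The lower bound uses shifted, locally indistinguishable executions, as is done for clock synchronization [18]. The new mechanism is that the speed at which motion can carry information depends on the current formation error. Reducing the error speeds up signalling, which permits a further reduction. About $\Lambda$ such rounds turn out to be sufficient and, in the worst case, necessary.

Section 2 formulates the problem. Section 3 constructs the law, and Section 4 proves the lower bound. Section 5 gives an example, and Section 6 concludes the paper.

## 2 Preliminaries and problem statement

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. Inequalities, minima and absolute values $|\cdot|$ of vectors are taken entrywise. The symbols $C$ and $c$, without subscripts, denote positive constants that may change from line to line. Their permitted dependence is stated in the theorems.

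### 2.2 Graph theory

Sensing is described by a graph $\mathcal G$ on $N\ge2$ agents, with diameter $D$ and maximum degree $\Delta$. The neighbors of agent $i$ form the set $\mathcal N_i$.

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

### 2.3 Problem statement

The dynamics and the energy model are those of [2]. Agent $i$ moves in $\mathbb R^n$ according to $\dot p_i=v_i$, $\dot v_i=u_i$. By the deadline $T$ it has consumed

$$J^i=\int_0^T\Big(\|u_i\|^2+\frac\beta2\sum_{j\in\mathcal N_i}\|v_i-v_j\|^2\Big)dt,\qquad\beta\ge0. \tag{1}$$

The integral of $\|u_i\|^2$ is called the *input energy*. Let $p_i^d$ be the desired positions, $e_i=p_i-p_i^d$, and $x_i=(e_i,Tv_i)\in\mathbb R^{2n}$. The formation is exact when all $x_i$ coincide.

For batteries $E=(E_1,\dots,E_N)$ with positive entries, let $\mathcal X(E)$ be the set of initial states from which some open-loop inputs give exact formation at time $T$ with $J^i\le E_i$ for all $i$. Such inputs are called a *central plan*. For $\beta=0$, the minimum-energy formula for the double integrator shows that $x(0)\in\mathcal X(E)$ iff there are $\bar e,\bar v\in\mathbb R^n$ such that, for all $i$,

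$$\frac{12}{T^3}\Big\|e_i(0)-\bar e+\frac T2\big(v_i(0)-\bar v\big)\Big\|^2+\frac1T\|v_i(0)-\bar v\|^2\le E_i. \tag{2}$$

Agent $i$ receives only the measurements $y_{ij}$, $j\in\mathcal N_i$, which satisfy

$$\|y_{ij}(t)-(x_j(t)-x_i(t))\|\le\eta\,\|x_j(t)-x_i(t)\|,\qquad 0\le\eta\le\tfrac1{10}. \tag{3}$$

A *distributed law* assigns to each agent a deterministic causal map from its measurements to its input. The maps may differ between agents and may depend on all problem data except the initial state. The agents share a clock and the directions of the coordinate axes.

A *sensor* is a family of maps $y_{ij}=S_{ij}(t,x_j-x_i)$ that obey (3), are piecewise continuous in $t$, and are uniformly Lipschitz in the second argument. Only well-posed laws are considered.

**Assumption 2.** For every sensor and initial state, the closed loop has a solution on $[0,T]$. Moreover, for every $t\le T$ and every set of agents, the equations of these agents have at most one solution on $[0,t]$, once their initial states and the continuous trajectories of all other agents are prescribed.

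Every sampled-data law satisfies Assumption 2, at any sampling rate. So does every continuous-time law with a globally Lipschitz realization, including the law in [2].

**Problem 1.** Given $E$, a tolerance $\varepsilon>0$ and a factor $\rho>0$, find a distributed law satisfying Assumption 2 such that, for every $x(0)\in\mathcal X(E)$ and all measurements obeying (3),

$$\max_{i,j}\|x_i(T)-x_j(T)\|\le\varepsilon,\qquad J^i\le\rho E_i,\quad i=1,\dots,N.$$

Let $\rho^*(\mathcal G,\eta)$ be the infimum of the factors $\rho$ for which Problem 1 is solvable for all $E$ and all $\varepsilon>0$. For $\eta>0$, put

$$\Lambda=\ln\Big(3+\frac{\ln D}{\ln(1/\eta)}\Big).$$

Measuring time in units of $T$ multiplies all energies by $T^3$ and replaces $\beta$ by $\beta T^2$. All proofs therefore take $T=1$.

## 3 Distributed formation control with individual batteries

This section constructs a law that competes with the planner for every agent and every feasible initial state.

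**Theorem 1.** *Let Assumption 1 hold.*

1. *If $0<\eta\le1/10$, then $\rho^*(\mathcal G,\eta)\le C\Lambda^3$. For $\beta=0$, the constant depends only on $n$. For $\beta>0$, it depends only on $n$, $\beta T^2$ and $\Delta$.*
2. *If $\eta=0$, then Problem 1 is solvable for every $\rho>1$.*

The proof is given in Section 3.4, after three lemmas. The constants in the lemmas depend only on $n$.

### 3.1 Elementary maneuvers

An agent *coasts* when its input is zero. Define

$$\xi_i=\Xi(t)x_i=(e_i-tv_i,\;v_i),\qquad\text{so that}\qquad\dot\xi_i=(-tu_i,\;u_i). \tag{4}$$

Thus $\xi_i$ is constant during coasting. Both $\Xi(t)$ and $\Xi(t)^{-1}$ have norm at most $2$ on $[0,1]$.

**Lemma 1.** *Each of the following can be done in any subinterval of $[0,1]$ of length $h$, using finitely many samples at predetermined times. Here $g$ is a bound known in advance.*

1. *(Move.) Agent $i$ changes $\xi_i$ by a chosen vector $w$, with input energy at most $C\|w\|^2/h^3$.*
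2. *(Approach.) If a neighbor $j$ coasts and $\|\xi_j-\xi_i\|\le g$, then agent $i$ reduces this distance to at most any prescribed $g'>0$. The input energy is at most $Cg^2/h^3$, independently of $g'$.*
3. *(Send.) Let $A>0$ and $A\ge6\eta g$. Agent $j$ conveys $B$ bits without error to all coasting neighbors $i$ with $\|\xi_j-\xi_i\|\le g$. The final value of $\xi_j$ equals its initial value, and the input energy is $2\pi^2A^2B^2/h$.*

**Proof.** 1) Relative to coasting, the final state must change by a vector of norm at most $2\|w\|$. Cubic interpolation of the position achieves this with $\|u_i\|\le C\|w\|/h^2$.

2) By (3), $\Xi(t)y_{ij}(t)$ estimates $\xi_j-\xi_i$ with relative error at most $4\eta<1/2$. A move by this estimate therefore at least halves the distance. Repeat until $2^{-l}g\le g'$, giving step $l=0,1,\dots$ the duration $\frac h4(\frac34)^l$. The input energy is at most
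$$Cg^2h^{-3}\sum_{l\ge0}4^{-l}(4/3)^{3l}\le Cg^2h^{-3}.$$

3) Give each bit an interval of length $h'=h/B$, with local time $s$. The sender adds $\pm A\sin(2\pi s/h')$ to its first velocity coordinate. This restores $\xi_j$ at $s=h'$ and costs $2\pi^2A^2/h'$. A receiver subtracts its reading of this coordinate at $s=0$ from that at $s=h'/4$. The result is $\pm A$ up to an error of at most
$$2\eta g+\eta(2g+2A)\le\tfrac23A+\tfrac15A<A.$$
Its sign therefore reveals the bit. ∎

An agent knows its own displacement in $\xi$. By approaching $j$ and moving back, it learns the original value of $\xi_j-\xi_i$ to any prescribed accuracy, with input energy at most $Cg^2/h^3$. This is called a *probe*.

### 3.2 The smoothing round

Fix a rooted spanning tree and numbers $c_i>0$. For tree edges put $c_{ij}=\min\{c_i,c_j\}$, and let $\mu_i$ be the minimum of $c_{ij}$ over the tree neighbors $j$ of $i$. Fix a vector $z\in\mathbb R^{2n}$, unknown to the agents, and write $a_i=\xi_i-z$. Consider the property

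$$P(\delta):\qquad 0\le a_i\le4\mu_i\mathbf 1\ \text{ for all }i,\qquad|a_i-a_j|\le13\,\delta c_{ij}\mathbf 1\ \text{ on all tree edges.}$$

**Lemma 2.** *Let $\eta>0$ and $0<\delta\le1/10$, and suppose that $P(\delta')$ holds. In time $h$, the agents can establish $P(\delta)$, with new values $b_i\le a_i$ in place of $a_i$. The input energy of agent $i$ is at most*

$$C\left(\frac{\delta'^2c_i^2}{h^3}+\frac{\eta^2\delta'^2\ln^3(1/\delta)}{\delta\,h}\,c_i^2+\frac{\|a_i-b_i\|^2}{h^3}\right). \tag{5}$$

**Proof.** The $2n$ coordinates are processed in parallel, so the notation below refers to one of them. Put
$$H=1+\big\lceil(8/\delta)\ln(4/\delta^2)\big\rceil.$$
The round has three steps of equal duration.

*Step 1: probing.* Every agent other than the root probes its parent to accuracy $\delta^2c_{ij}/4$. Agents of odd depth act first, and then those of even depth. This gives the first term of (5).

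*Step 2: messages.* Each agent maintains a candidate $b_i$, initially equal to $a_i$, which it stores as the offset $b_i-a_i$. A message from $j$ to $i$ tells $i$ the number $b_j-a_i$ within $\delta^2c_{ij}/2$, as follows.

- If $j$ is a child of $i$, it adds its probed value of $a_j-a_i$ to $b_j-a_j$. It sends the sum with rounding error at most $\delta^2c_{ij}/4$.
- If $j$ is the parent, it sends $b_j-a_j$ to all its children with rounding error at most $\delta^2\mu_j/4$. Each child adds its own probed value.

The receiver adds $\delta c_{ij}+\delta^2c_{ij}/2$ and keeps the result if it is below its stored offset. Thus a message performs the update

$$b_i\leftarrow\min\{b_i,\tilde b\},\qquad b_j+\delta c_{ij}\le\tilde b\le b_j+(1+\delta)\delta c_{ij}. \tag{6}$$

In particular, $0\le b_i\le a_i$ at all times. The two kinds of transmitted numbers are bounded in magnitude by $5c_{ij}$ and $4\mu_j$, respectively. Hence $B\le C\ln(1/\delta)$ bits suffice for a message.

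The messages are sent in two sweeps of $2H$ equal slots each. In slot $s$ of the first sweep, the agents of depth congruent to $-s$ modulo $H$ send to their parents. In slot $s$ of the second, those of depth congruent to $s$ send to their children. Receivers coast because $H\ge2$, and each agent sends at most four times. Lemma 1, with $g=13\sqrt{2n}\,\delta'c_j$ and $A=6\eta g$, gives the second term of (5).

*Step 3: motion.* Each agent moves by $b_i-a_i$. This gives the third term of (5).

It remains to verify the edge condition in $P(\delta)$. Let $\ell(j,i)$ be the tree distance with edge lengths $c_{ij}$, and define the Lipschitz envelope
$$f_i=\min_j\{a_j+\delta\,\ell(j,i)\}.$$
Then $0\le f_i\le a_i$, and $|f_i-f_j|\le\delta c_{ij}$ on tree edges. The update (6) preserves $b_i\ge f_i$.

A tree path first ascends and then descends. If it has at most $H$ edges, the sweeps therefore update its edges in order. Hence

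$$b_i\le(1+\delta)\big(a_j+\delta\,\ell(j,i)\big)\quad\text{for all $j$ within $H$ tree edges of $i$.} \tag{7}$$

It is claimed that some such $j$ satisfies $a_j+\delta\ell(j,i)\le(1+\delta)f_i$. Let $j_0,\dots,j_L=i$ be the path from a minimizer $j_0$ in the definition of $f_i$. If $L\le H$, take $j=j_0$.

Otherwise, put $\theta_l=a_{j_0}+\delta\ell(j_0,j_l)$. Minimality gives $0\le\theta_l\le a_{j_l}$, so
$$\theta_{l+1}-\theta_l=\delta c_{j_lj_{l+1}}\ge\delta\mu_{j_l}\ge\tfrac\delta4a_{j_l}\ge\tfrac\delta4\theta_l .$$
Since $\theta_L=f_i$, the agent $j=j_{L-H}$ satisfies
$$a_j\le\frac4\delta\,\theta_{L-H+1}\le\frac4\delta\Big(1+\frac\delta4\Big)^{-(H-1)}f_i\le\delta f_i .$$
Also $\delta\ell(j,i)\le f_i$, and the claim follows.

Together with (7), the claim yields $f_i\le b_i\le(1+\delta)^2f_i\le f_i+12\delta\mu_i$. Therefore $|b_i-b_j|\le13\delta c_{ij}$ on every tree edge. ∎

### 3.3 The formation algorithm

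**Lemma 3.** *Let $\eta>0$, $\varepsilon>0$ and $c_1,\dots,c_N>0$ be given. There is a sampled-data distributed law on $[1/5,1]$ with the following property. Whenever $\|\xi_i(1/5)-z\|\le c_i$ for some $z$ and all $i$, it attains the tolerance $\varepsilon$ at time $1$, and the input energy of agent $i$ is at most $C\Lambda^3c_i^2$.*

**Proof.** Take a breadth-first spanning tree rooted at an agent $r$ with the smallest $c_r$. Its depth is at most $D$. The algorithm has four phases of length $1/5$.

*Phase 1: preparation.* Each agent with $\mu_i<c_i$ probes a tree neighbor $j$ with $c_j=\mu_i$, to accuracy $\mu_i$. Odd depths act before even depths. Every agent now knows its offset to a point within $2\mu_i$ of $z$; if $\mu_i=c_i$, its own state is such a point. It moves to that point plus $2\mu_i\mathbf 1$. This establishes $P(1)$ with input energy at most $Cc_i^2$.

*Phase 2: smoothing.* Put

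$$\delta_0=1,\qquad\delta_k=\eta^{(3/2)^{k-1}}\ \ (k\ge1),\qquad K=\min\{k\ge1:\delta_k\le D^{-3/2}\}. \tag{8}$$

Then $K\le C\Lambda$. For $k=1,\dots,K$, apply Lemma 2 with $\delta'=\delta_{k-1}$, $\delta=\delta_k$ and $h=1/(5K)$. The three terms of (5) are summed separately.

- Since $\sum_k\delta_{k-1}^2\le C$, the first terms total at most $CK^3c_i^2$.
- Since $\eta\delta_{k-1}\le\delta_k^{2/3}$, the second terms total at most $CKc_i^2\sum_k\delta_k^{1/3}\ln^3(1/\delta_k)\le CKc_i^2$.
- From round to round, each entry of $a_i$ is nonincreasing and stays in $[0,4\mu_i]$. Its squared decrements thus sum to at most $16\mu_i^2$, and the third terms total at most $CK^3c_i^2$.

*Phase 3: locating the root.* Use $D$ equal slots. In slot $d$, each agent of depth $d$ approaches its parent to within $g'$. The parent $j$ then sends its estimate of $\xi_r-\xi_j$, with a rounding error of norm at most $\varepsilon'=\min\{\varepsilon,c_r\}/(8D)$. The root's estimate is zero. The child adds the displacement it made in approaching, and moves back.

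For $g'\le\varepsilon'$, every agent obtains $\xi_r-\xi_i$ within $\min\{\varepsilon,c_r\}/4$. By $P(\delta_K)$, one has $\|\xi_r-\xi_i\|\le Cc_i$. A sufficient message length $B$ can therefore be fixed independently of $g'$. Now choose $g'\le\varepsilon'$ so small that $g'^2B^2D\le c_r^2$. Sending then costs at most $Cc_r^2$. Approaching and returning cost at most $C\delta_K^2c_i^2D^3\le Cc_i^2$.

*Phase 4: final motion.* Each agent moves by its estimate of $\xi_r-\xi_i$, with input energy at most $Cc_i^2$. Afterwards $\|\xi_i-\xi_j\|\le\varepsilon/2$, and hence $\|x_i(1)-x_j(1)\|\le\varepsilon$.

There are finitely many sampling times, all predetermined. To define the law for all initial states, transmitted numbers are clipped to their nominal ranges. ∎

### 3.4 Energy expenditure

**Proof of Theorem 1.** 1) Fix $x(0)\in\mathcal X(E)$ and a central plan. Let $z=(z^e,z^v)$ be the common final value of the $\xi_i$ under this plan, and put $c_i=2\sqrt{E_i}$. By (4), $\|\xi_i(0)-z\|\le c_i$. If $\beta=0$, the agents coast until time $1/5$ and then use Lemma 3, which proves the assertion.

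Let $\beta>0$. From now on, constants may depend on $\beta$ and $\Delta$. A strong agent can now drain a weak neighbor, so it must first match that neighbor's velocity.

Let $w=w(j)$ minimize $c_w$ over $\mathcal N_j\cup\{j\}$, and put $\kappa=c_j/c_w$. On $[0,1/5]$, agent $j$ coasts if $\kappa<3$. Otherwise, its input is $\kappa$ times the velocity part of $y_{jw}$. Write $|\cdot|_2$ for the $L^2(0,1/5)$ norm. It is claimed that

$$|u_j|_2\le Cc_j,\qquad|v_j-z^v|_2\le Cc_{w(j)},\qquad\|\xi_j(1/5)-z\|\le Cc_{w(j)}. \tag{9}$$

This is immediate for coasting agents. For the others, put $p=e_w-e_j$ and $q=v_w-v_j$. Under the central plan, $p$ and $q$ vanish at time $1$. By (1), the $L^2(0,1)$ norms of $q$ and $\dot q$ under that plan are at most $\sqrt{2E_w/\beta}$ and $c_j$, respectively. Integrating $\dot p$ and $\frac d{dt}\|q\|^2$ gives
$$\|p(0)\|\le Cc_w,\qquad\|q(0)\|^2\le Cc_wc_j=C\kappa c_w^2 .$$

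Under the distributed law, $u_j=\kappa(q+\omega)$ and $\dot q=u_w-\kappa(q+\omega)$, where $\|\omega\|\le(\|p\|+\|q\|)/10$. Variation of constants and Young's inequality yield
$$|q|_2\le\frac{\|q(0)\|}{\sqrt{2\kappa}}+\frac{|u_w|_2}\kappa+|\omega|_2,\qquad|\omega|_2\le\frac{\|p(0)\|+2|q|_2}{10}.$$
It follows that
$$|q|_2\le Cc_w+\frac{5|u_w|_2}{4\kappa},\qquad|u_j|_2\le Cc_j+\frac32|u_w|_2 .$$
Since $\kappa\ge3$, one has $|u_j|_2/c_j\le C+\frac12|u_w|_2/c_w$. Induction in the order of increasing batteries proves the first bound in (9).

Consequently, $|q|_2\le Cc_w$ and $\sup\|p\|\le Cc_w$. The inequality $\frac d{dt}\|q\|\le-0.9\kappa\|q\|+0.1\kappa\|p\|+\|u_w\|$ then gives
$$\|q(1/5)\|\le C\sqrt\kappa\exp(-0.18\kappa)\,c_w+Cc_w\le Cc_w .$$
By (4), also $\|\xi_w(t)-z\|\le Cc_w$ on $[0,1/5]$. The other two bounds in (9) follow.

Now apply Lemma 3 with $Cc_{w(j)}$ in place of $c_j$. The total input energy of agent $j$ is at most $C\Lambda^3c_j^2$, and
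$$\int_0^1\|v_j-z^v\|^2dt\le C\Lambda^3c_{w(j)}^2 .$$
For every $j\in\mathcal N_i\cup\{i\}$, one has $c_{w(j)}\le c_i$. The resistance term of agent $i$ in (1) is therefore at most $C\Lambda^3E_i$. The law is linear on $[0,1/5]$ and sampled afterwards, so Assumption 2 holds.

2) Subtract the coasting trajectory of agent $1$ from all trajectories. This changes neither measurements nor energies, and it confines the feasible initial states to a bounded set. The $O(h)$ terms below are uniform over this set.

On $[0,h]$, the agents take turns sending, until all of them know the initial differences along a spanning tree, rounded to precision $h$. Since $\eta=0$, Lemma 1 allows any amplitude $A>0$. For small enough $A$, this exchange consumes energy $O(h)$. All agents then hold the same estimate $\hat x$, which is within $O(h)$ of both $x(0)$ and $x(h)$.

Speed up a central plan for $x(0)$ by the factor $1/(1-h)$, and superpose moves of size $O(h)$. This gives inputs on $[h,1]$ that steer $\hat x$ to exact formation with energies at most $E_i+O(h)$. Fix such inputs in advance for each of the finitely many possible values of $\hat x$, and apply them in open loop. The final error is $O(h)$, and $J^i\le E_i+O(h)$. A sufficiently small $h$ solves Problem 1. ∎

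## 4 Optimality of the formation algorithm

This section shows that the factor in Theorem 1 cannot be improved in order on any tree.

**Theorem 2.** *Let $\mathcal G$ be a tree and $0<\eta\le1/10$. There is $c>0$, depending only on $\beta T^2$, such that the following hold.*

1. *For some batteries and some $\varepsilon>0$, Problem 1 has no solution with $\rho\le c\Lambda^3$.*
2. *For some equal batteries and some $\varepsilon>0$, Problem 1 has no solution with $\rho\le c\Lambda$.*

*Both statements remain true if the agents are known to start at rest.*

The proof divides the mission into $K$ equal periods. During each period, certain agents cannot move far enough to close the gaps between them. A long row of these gaps delays all information for that period, and so shields the agents that play the same role in the next one.

### 4.1 Initial states and batteries

Fix an integer $K\ge1$, and put
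$$\bar E=48+5\beta,\qquad\hat E=K^3\bar E,\qquad b=\big\lceil6000\cdot4^K\hat E/\eta^2\big\rceil .$$

Blocks of consecutive nodes are laid out along a longest path of the tree. A block of level $0$ consists of $N_0=3$ nodes, and the middle one is its *center*. A block of level $k+1$ consists of, in order:

- $M_k=bN_k$ blocks of level $k$;
- three further nodes, the middle one being its center;
- another $M_k$ blocks of level $k$.

Its size is $N_{k+1}=2bN_k^2+3\le3bN_k^2$. Two consecutive blocks of level $K$ form the *spine*. Since $3bN_{k+1}\le(3bN_k)^2$, the spine fits in the tree if

$$(9b)^{2^K}\le D. \tag{10}$$

Every other agent is said to be *attached* to its nearest spine node.

Each block of level $k$ is given a *shift*, equal to $0$ or $A_k$. All agents start at rest. For a spine node, the first coordinate of $e_i(0)$ is the sum of the shifts of the blocks containing it, and the other coordinates are zero. An attached agent has the same $e_i(0)$ as its spine node. The parameters for the two parts of Theorem 2 are as follows.

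| | $A_k$ | Battery of a center of level $k$ | Other batteries | $\rho$ |
|---|---|---|---|---|
| Part 1 | $2^{-k}$ | $48A_k^2$ | $\bar E$ | $K^3/1024$ |
| Part 2 | $1/K$ | $\bar E$ | $\bar E$ | $3K/(64\bar E)$ |

Every choice of shifts gives an initial state in $\mathcal X(E)$. Indeed, the plan $e_i(t)=(1-3t^2+2t^3)e_i(0)$ consumes
$$J^i=12\|e_i(0)\|^2+\frac{3\beta}5\sum_{j\in\mathcal N_i}\|e_i(0)-e_j(0)\|^2 .$$
All first coordinates lie in $[0,2]$, and at most two terms of the sum are nonzero. Hence $J^i\le\bar E$. A center of level $k$ lies in no block of lower level, and it has the same initial error as all its neighbors. In Part 1, it thus satisfies $\|e_i(0)\|\le2A_k$ and $J^i\le48A_k^2$.

In both parts, $A_k\ge2^{-K}$ and $\rho E_i\le\hat E$. Moreover,

$$\sqrt{\rho E_o/(3K^3)}\le A_k/8\quad\text{for every center $o$ of level $k$.} \tag{11}$$

### 4.2 Delay of information

Put $t_k=k/K$.

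**Lemma 4.** *Suppose that a law satisfying Assumption 2 ensures $J^i\le\rho E_i$ for all choices of shifts and all sensors. Then, for each $k=0,\dots,K$, one can fix the shifts of the levels below $k$ and a sensor on $[0,t_k]$ with the following property. For every center $o$ of level $k$, the function $x_o(t)-x_o(0)$ on $[0,t_k]$ is independent of the remaining shifts.*

**Proof.** The case $k=0$ is trivial. Assume the statement for some $k<K$.

*Step 1: the shifts and the sensor.* Consider a block of level $k+1$. Shifts of higher levels cancel in the differences between its centers of level $k$. By the induction hypothesis, changing the shift of one sub-block translates its center at time $t_k$ by $A_k$, and leaves the other centers of level $k$ unchanged at that time. Choose these shifts from left to right so that the first coordinates of $e_o(t_k)$ at consecutive centers of level $k$ differ by at least $A_k/2$. Do this in every block of level $k+1$.

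Let $\bar x$ be the execution in which all higher shifts are zero, the existing sensor is used on $[0,t_k]$, and measurements are exact afterwards. On $(t_k,t_{k+1}]$, define

$$S_{ij}(t,g)=\text{the point of }\{y:\|y-g\|\le\eta\|g\|\}\text{ nearest to }\bar x_j(t)-\bar x_i(t). \tag{12}$$

This map obeys (3). It is continuous in $t$ and Lipschitz in $g$, because projection onto a ball is Lipschitz in the point, the center and the radius. Use exact measurements after $t_{k+1}$. Then $\bar x$ is also an execution under the extended sensor.

*Step 2: a front that cannot reach the center.* Fix a block of level $k+1$. Let $o_1,\dots,o_M$, with $M=M_k$, be the centers of level $k$ in its left half, listed from left to right. Number the spine nodes $0,1,2,\dots$ rightwards from $o_1$.

A *front* starts at node $0$ at time $\sigma_0=t_k$. It advances from $i$ to $i+1$ at the first time $t=\sigma_{i+1}\in[\sigma_i,t_{k+1}]$ at which

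$$\|\bar x_i(t)-\bar x_{i+1}(t)\|\le\frac6\eta\sqrt{\hat E(t-\sigma_i)}. \tag{13}$$

If there is no such time, it stays at $i$. It is claimed that the front never reaches $o_M$.

Let $\zeta_i(t)$ be the first coordinate of $\bar e_i(t)-(t-t_k)\bar v_i(t)$. Then
$$|\dot\zeta_i|\le(t-t_k)\|\bar u_i\|,\qquad|\zeta_i-\zeta_{i+1}|\le\sqrt2\,\|\bar x_i-\bar x_{i+1}\| .$$
By (13) and the energy bound, each advance satisfies

$$|\zeta_{i+1}(\sigma_{i+1})-\zeta_i(\sigma_i)|\le\Big(\frac{6\sqrt2}\eta+1\Big)\sqrt{\hat E(\sigma_{i+1}-\sigma_i)}\le\frac9\eta\sqrt{\hat E(\sigma_{i+1}-\sigma_i)}. \tag{14}$$

On the other hand, (11) and the Cauchy–Schwarz inequality give $|\zeta_{o_l}(t)-\zeta_{o_l}(t_k)|\le A_k/8$ on $[t_k,t_{k+1}]$. By Step 1, the values of $\zeta$ at consecutive centers thus differ by at least $A_k/4$, even when taken at different times in this interval.

Suppose that the front reaches $o_M$. It makes at most $MN_k$ advances on the way, in total time at most $1$. Summing (14) and using the Cauchy–Schwarz inequality gives
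$$\frac{MA_k}8\le\frac{(M-1)A_k}4\le\frac9\eta\sqrt{\hat EMN_k}.$$
Hence $M\le5184\,\hat EN_k/(\eta A_k)^2<bN_k$, a contradiction.

A second front is defined symmetrically from the rightmost center of level $k$ in the block. The center of the block always stays strictly between the two fronts.

*Step 3: agents between the fronts notice nothing.* Let $x$ be the execution under the extended sensor for any choice of the higher shifts. Translate all positions so that $x(0)=\bar x(0)$ on the block. This changes no measurement.

Treat the advances of the two fronts in chronological order. The invariant is that each current front node $i$ satisfies $x_i=\bar x_i$ on $[0,\sigma_i]$. Initially, it holds by the induction hypothesis.

Let $t^*$ be the time of the next advance of either front, or $t_{k+1}$ if there is none. Let $i$ be the left front node. Both of its executions have input energy at most $\hat E$. Hence, for $\sigma_i\le t\le t^*$,
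$$\|x_i(t)-\bar x_i(t)\|\le3\sqrt{\hat E(t-\sigma_i)}\le\frac\eta2\|\bar x_i(t)-\bar x_{i+1}(t)\| .$$
The last inequality is trivial at $t=\sigma_i$. At later times it follows from the definition of the front and continuity.

Put $g=x_i-\bar x_{i+1}$ and $\bar g=\bar x_i-\bar x_{i+1}$. The estimate implies $\|g\|\ge\|\bar g\|/2$, and therefore $\|\bar g-g\|\le\eta\|g\|$. By (12), $S_{i+1,i}(t,g)=S_{i+1,i}(t,\bar g)$. The same equality holds for $t\le\sigma_i$, where $g=\bar g$. The right front is treated in the same way.

Consider the spine nodes strictly between the fronts, together with their attached agents. Since $\mathcal G$ is a tree, their only other neighbors are the two front nodes. By the preceding paragraph, their trajectories in $\bar x$ solve their equations on $[0,t^*]$ when the front nodes follow $x$. Assumption 2 then gives $x=\bar x$ for these agents on $[0,t^*]$. This preserves the invariant at the next advance.

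After finitely many advances, the center of the block is seen to satisfy $x_o=\bar x_o$ on $[0,t_{k+1}]$. This is the statement for $k+1$. ∎

### 4.3 Required energy

**Proof of Theorem 2.** Suppose that (10) holds, and that a law solves Problem 1 with the tabulated $\rho$ and with $\varepsilon=2^{-K-2}$. Apply Lemma 4 with $k=K$. The final displacements of the two centers of level $K$ do not depend on the shifts of their blocks. For one of the two shifts of the second block, these centers therefore satisfy $\|x_o(1)-x_{o'}(1)\|\ge A_K/2>\varepsilon$. This is a contradiction.

It remains to choose $K$. One has $\ln(9b)\le C_0\,2^K\ln(1/\eta)$, with $C_0$ depending only on $\beta$. Thus (10) holds whenever
$$C_0\,4^K\le\lambda:=\ln D/\ln(1/\eta).$$
If $\lambda\ge4C_0$, the largest such $K$ is at least $c\Lambda$, and both assertions follow from the table.

If $\lambda<4C_0$, then $\Lambda$ is bounded. Give all agents the battery $\bar E$ and start them at rest. Displace one leaf by a unit vector, and take $\varepsilon=1/2$. The cubic plan above shows that this state lies in $\mathcal X(E)$. Some agent must travel at least $1/4$, which takes input energy at least $3/16$. Hence $\rho\ge3/(16\bar E)$, and reducing $c$ covers this case. ∎

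Theorems 1 and 2 together give the following.

**Corollary 1.** *Let $0<\eta\le1/10$. With constants as in Theorems 1 and 2, every tree satisfies*
$$c\Lambda^3\le\rho^*(\mathcal G,\eta)\le C\Lambda^3 .$$
*In particular, fix $n$ and $\beta T^2$, and consider a family of trees, of bounded degree if $\beta>0$, each with its own $\eta$. Then $\rho^*$ is bounded over the family iff $\eta\le D^{-\gamma}$ for some fixed $\gamma>0$.*

## 5 Example

Let $\beta=0$ and $\eta>0$, and let $E_i^0$ be the actual batteries. Exact formation is impossible for any controller unless (2) holds with $E_i=E_i^0$. By Theorem 1, a single distributed law meets a prescribed tolerance, without exhausting any battery, from every initial state for which (2) holds with $E_i=E_i^0/(C\Lambda^3)$. The topology enters this test only through $\Lambda$.

The growth of $\Lambda$ is very slow. For the five-agent ring simulated in [2] and $\eta=0.1$, formula (8) gives a single smoothing round. For $\eta=0.01$, it gives the following numbers of rounds.

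| Diameter $D$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| Rounds $K$ | 1 | 2 | 3 | 4 | 5 |

The constants in the theorems have not been optimized, and the algorithm uses fast sampling and very small motions. It establishes what is feasible in the model and is not proposed as a tuned implementation.

## 6 Conclusions

This paper determines, up to constants, the worst-case factor by which individual batteries must be enlarged so that distributed formation control matches a central planner under relative sensing errors. A factor of order $\Lambda^3$ suffices on every connected undirected graph. It is necessary on every tree, for worst-case batteries and all well-posed deterministic laws. With the resistance term, the constants also depend on $\beta T^2$ and the maximum degree.

Three questions remain open. For equal batteries on trees, the optimal factor is only shown to lie between the orders $\Lambda$ and $\Lambda^3$. On graphs with many cycles, it may be smaller than on trees. Finally, the law is designed with knowledge of the graph and the batteries, and it is not known whether the same factor can be attained without this knowledge.
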